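\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]

\newcommand{\T}{\mathrm{T}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ESS}{\widehat{\mathrm{ESS}}}
\newcommand{\R}{\mathbb{R}}

\title{How far a weak shadow variable reaches:\\ sharp limits for confidence sets under log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outcome is missing according to a logistic response model, and a shadow variable of relevance $\rho$ is used to learn the outcome's coefficient in that model. B\"ucker (2026) showed that, for Gaussian-like tails, a scan limited by the population effective sample size reaches coefficients of size $(\log n/v_\infty)^{1/2}$, whatever $\rho$. We ask how far any valid confidence set can reach. Validity is required over all laws under which the respondents' covariates and outcome are jointly log-concave. Performance is measured at laws with a linear shadow variable with normal noise and a log-density that decays like a power $\beta>1$ of a norm. At fixed relevance we find the reach with its constant. For Gaussian tails it is $(2\log n/v)^{1/2}$, where $v\le v_\infty$ is a residual variance. If the respondents also follow a linear location-shift model, we find it for $\rho=n^{-a}$, and it depends on the relevance: the Gaussian value is multiplied by $1-\sqrt a$ for $a\le1/4$ and by $(1/2-a)^{1/2}$ for $1/4\le a<1/2$. One scanned set, with conservative finite-sample coverage and no knowledge of the tails or the relevance, attains these limits. Beyond them every valid set retains each value with asymptotic probability at least its nominal level.

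\textbf{Keywords:} Detection boundary $\cdot$ Exponential tilt $\cdot$ Log-concavity $\cdot$ Missing not at random $\cdot$ Weak identification.
\end{abstract}

\section{Introduction}\label{sec-intro}

Suppose that covariates $X$ and $Z$ are recorded for every unit, that an outcome $Y$ is recorded only for respondents, and that the log odds of responding are linear in $(X,Y)$. The coefficient $\gamma_Y$ of the outcome measures the departure from missingness at random. Because $Z$ is absent from the response model, its association with $Y$ carries information about $\gamma_Y$, and it is called a shadow variable or nonresponse instrument \citep{dH2010,WSK2014,MT2016}. When that association may be weak, it is natural to test each candidate value of $\gamma_Y$ in turn and report those that survive.

\citet{B2026} asks how far such a scan can go. His Theorem 4.1 assumes that the variance of the outcome under increasing exponential tilts converges to some $v_\infty\in(0,\infty)$. It states that the population effective sample size of the inverse weights stays above a fixed threshold up to
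\begin{equation}\label{eq-source}
 |\gamma_Y|=(\log n/v_\infty)^{1/2}\{1+o(1)\},
\end{equation}
and that this point does not move with the relevance $\rho$ of $Z$. He also notes that the sample-size criterion of \citet{CD2018} for importance sampling would give a value larger by $\sqrt2$. Both are statements about weights. Neither says that false values inside the range can be rejected at a guaranteed level, or that values outside it cannot be rejected by another method. We replace (\ref{eq-source}) by a theorem that makes both assertions.

Such a theorem needs a model over which the level is guaranteed, and finite exponential moments are too little: under them no nonzero value can be rejected with probability above the level of the test (Proposition~\ref{prp-none}). We assume that $(X,Y)$ is log-concave among respondents, which \citet{B2026} does not, and we leave the law of $Z$ given $(X,Y)$ unrestricted. We then evaluate confidence sets at laws whose log-density decays like a power $\beta>1$ of a norm and whose shadow variable is linear with normal noise. Gaussian tails are the case $\beta=2$.

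There are three conclusions. First, at fixed relevance the reach of the best valid set is an explicit multiple of $(\log n)^{1-1/\beta}$. For Gaussian tails it exceeds (\ref{eq-source}) by a factor of at least $\sqrt2$, and the upper bound applies whether or not a procedure uses weights. Second, if the respondents follow a linear location-shift model, as they do trivially when there are no covariates, the reach shrinks as the relevance vanishes. We give its constant for every rate $\rho=n^{-a}$ with $a<1/2$. Third, some such condition is needed for the second conclusion: in a Gaussian population the covariates can sustain the full reach with no help from $Z$.

Section~\ref{sec-model} constructs a scanned set and proves its coverage. Its critical value is very conservative, and its purpose is to show that the limits are attained. Section~\ref{sec-cost} computes the sample effective sample size along the scan. Section~\ref{sec-reach} contains the main theorem, and the longer proofs are in Appendix~\ref{sec-proofs}.

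\section{Model, validity, and a scanned set}\label{sec-model}

\subsection{The model as a tilt}

We observe $n$ independent copies of $O=(X,Z,R,RY)$, with $X\in\R^d$, $d\ge0$, with $Y$ and $Z$ real, and with
\begin{equation}\label{eq-model}
 \pr(R=1\mid X,Y,Z)=\operatorname{expit}(\gamma_0+\gamma_X^{\T}X+\gamma_YY).
\end{equation}
Put $U=(X,Y)$. Let $Q$ and $N$ be the laws of $(U,Z)$ given $R=1$ and given $R=0$, and let $N_X$ be the $X$-marginal of $N$. For $\theta=(\theta_X,\theta_Y)$ write $K(\theta)=\log E_Qe^{\theta^{\T}U}$ and, when this is finite, $dQ_\theta=e^{\theta^{\T}u-K(\theta)}dQ$. By Bayes' rule, (\ref{eq-model}) holds for some $\gamma_0$ exactly when
\[
 N=Q_{\theta^*},\qquad \theta^*=-(\gamma_X,\gamma_Y).
\]
Any response rate in $(0,1)$, any $Q$ and any $\theta$ with $K(\theta)<\infty$ therefore define a law satisfying (\ref{eq-model}) with $\gamma_Y=-\theta_Y$. The law $P^O$ of the observation consists of the response rate, $Q$, and the $(X,Z)$-marginal of $N$.

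Fix $\alpha\in(0,1)$, and write $\TV$ for total variation distance. All our impossibility results use the following fact. If a set $C$ has coverage $1-\alpha$ at a law $P'$ whose outcome coefficient is $s$, then for any $P$,
\begin{equation}\label{eq-transfer}
 \pr_P(s\in C)\ \ge\ 1-\alpha-\TV\{(P^O)^{n},(P'^O)^{n}\}\ \ge\ 1-\alpha-n\TV(P^O,P'^O).
\end{equation}

\subsection{Why some restriction is needed}

The argument of \citet{BS1956} applies to this model.

\begin{proposition}[Exponential moments are not enough]\label{prp-none}
Suppose $C$ has coverage $1-\alpha$ at every law that satisfies (\ref{eq-model}) and has $K$ finite everywhere. Then at every such law, $\pr(s\in C)\ge1-\alpha$ for every $s\ne0$.
\end{proposition}

\begin{proof}
Take $s<0$; the other sign is symmetric. Let $G_M$ give $(X,Z)$ its law under $N$ and put $Y=M$. The law $Q'=(1-\eta)Q+\eta G_M$ has all exponential moments. Its tilt by $\theta=(0,-s)$ is a mixture in which the weight of $G_M$ tends to one as $M\to\infty$. Keeping the response rate, we obtain laws $P'$ with coefficient $s$ and $\limsup_M\TV(P^O,P'^O)\le\eta$. Apply (\ref{eq-transfer}) and let $\eta\to0$.
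\end{proof}

\begin{condition}[Log-concavity]\label{con-lc}
Under $Q$, the vector $U$ has a log-concave Lebesgue density $q=e^{-V}$.
\end{condition}

Let $\mathcal P$ be the class of laws satisfying (\ref{eq-model}) and Condition~\ref{con-lc}. We call a confidence set for $\gamma_Y$ \emph{valid} if its coverage is at least $1-\alpha$ throughout $\mathcal P$. The class has no tuning constants and allows an irrelevant $Z$. Since $\operatorname{expit}$ is log-concave, it contains every law satisfying (\ref{eq-model}) in which $U$ is log-concave in the whole population, and in particular the Gaussian design of \citet{B2026}.

We use three standard facts. Marginals of log-concave densities are log-concave; in one dimension so are their distribution and survival functions \citep{P1973}; and log-concave laws have exponentially bounded tails.

\subsection{The scan and its coverage}

Let $n_1$ and $n_0$ be the numbers of respondents and nonrespondents, and let $\hat Q$ and $\hat N$ be their empirical laws. The procedure uses only the $(X,Z)$-marginal of $\hat N$. For respondents put
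\[
 \omega_i(\theta)=\frac{e^{\theta^{\T}U_i}}{\sum_{j:R_j=1}e^{\theta^{\T}U_j}},\qquad
 \ESS(\theta)=\frac1{\sum_i\omega_i(\theta)^2},
\]
and let $\hat Q_\theta$ put mass $\omega_i(\theta)$ at $(U_i,Z_i)$. At a candidate value $s$, let $\hat\theta(s)=(\hat\theta_X(s),-s)$ solve
\begin{equation}\label{eq-balance}
 \textstyle\sum_i\omega_i(\theta)X_i=E_{\hat N}X .
\end{equation}
This is the sample version of the curve scanned by \citet{B2026}, with the intercept eliminated. The inverse probability weights on it are $1+n_0\omega_i$. Their effective sample size is $n^2/(n_1+2n_0+n_0^2/\ESS)$, which has the same order as $\ESS$.

By a half-space we mean a set $\{v:\xi^{\T}v>t\}$, with $\xi=0$ allowed. Our statistic is
\[
 \hat\Delta(s)=\sup_H\big|\hat Q_{\hat\theta(s)}(H)-\hat N(H)\big|,
\]
where $H$ runs over half-spaces in the coordinates $(x,z)$. Let $\hat\Sigma_0$ be the covariance matrix of $X$ under $\hat N$, and put
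\[
 \ell=8(d+3)\log(2n+1)+4\log(16/\alpha),\qquad
 \hat\kappa=\max\Big\{1,\ \max_{i,j\le n}(X_i-X_j)^{\T}\hat\Sigma_0^{-1}(X_i-X_j)\Big\},
\]
with $\hat\kappa=1$ if $d=0$. The scanned set is
\begin{equation}\label{eq-set}
 \hat C=\{s:\hat\Delta(s)\le7\hat\kappa\,\hat\delta(s)\},\qquad
 \hat\delta(s)=2\ell^2\big\{\ESS(\hat\theta(s))^{-1/2}+n_0^{-1/2}\big\}.
\end{equation}
A value $s$ is also retained if $n_0n_1=0$, if $\hat\Sigma_0$ is singular, or if (\ref{eq-balance}) has no solution.

Coverage rests on two auxiliary lemmas, proved in Appendix~\ref{sec-aux}. The first combines a distribution-free confidence band with log-concavity in order to control the unobserved tail. That idea is taken from \citet{SHD2011} and \citet{DKW2017}, who use it to obtain confidence bounds for moments and moment generating functions.

\begin{lemma}[Weighted half-space probabilities]\label{lem-band}
Let $P\in\mathcal P$, and condition on response indicators with $n_0n_1>0$. With probability at least $1-\alpha$ the following hold for all half-spaces $H\subset\R^{d+2}$. First, $|\hat N(H)-N(H)|\le2\ell^2n_0^{-1/2}$. Second, every $\theta$ with $\ESS(\theta)\ge\ell^4$ has $K(\theta)<\infty$ and
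\[
 |\hat Q_\theta(H)-Q_\theta(H)|\le2\ell^2\,\ESS(\theta)^{-1/2}.
\]
\end{lemma}

\begin{lemma}[Two facts in one dimension]\label{lem-one}
(a) Let $F$ have a log-concave density on $\R$, and let $\hat F$ be supported in a closed interval of length $J>0$. If their survival functions differ by at most $\delta\le1/4$, then $|E_Ff-E_{\hat F}f|\le3\delta J$ for every $1$-Lipschitz $f$.

(b) Let $\mu$ and $N$ be probability laws with $d\mu=e^{W-w_0}dN$, where $w_0$ is a constant and $W$ is integrable under both. Then $\TV(\mu,N)\,E_N|W-w_0|\le E_\mu W-E_NW$.
\end{lemma}

\begin{theorem}[Coverage]\label{thm-cover}
The set $\hat C$ is valid for every $n$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem-band}, and suppose that the true value $s=\gamma_Y$ is rejected. Drop the argument $s$. As $\hat\Delta\le1$, rejection implies $\hat\kappa\hat\delta<1/7$. Hence $\ESS(\hat\theta)\ge\ell^4$, and $\mu=Q_{\hat\theta}$ exists. Since $\hat\theta$ and $\theta^*$ share their last coordinate, $\mu$ is the tilt of $N$ by $e^W$, with $W=(\hat\theta_X-\theta_X^*)^{\T}X$. We claim that $\TV(\mu,N)\le6\hat\kappa\hat\delta$.

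This is trivial if $W\equiv0$. Otherwise $W$ has a log-concave density under both laws, and its range $J$ over the $n$ units is positive. By (\ref{eq-balance}), $W$ has the same mean under $\hat Q_{\hat\theta}$ and $\hat N$. Applying Lemma~\ref{lem-one}(a) to each gives
\[
 E_\mu W-E_NW\le3\hat\delta J .
\]
For any $t$ within the sample range of $W$, the Cauchy--Schwarz inequality gives
\[
 J^2\le\hat\kappa\operatorname{var}_{\hat N}(W)\le\hat\kappa E_{\hat N}(W-t)^2\le\hat\kappa J\,E_{\hat N}|W-t| .
\]
So $E_{\hat N}|W-t|\ge J/\hat\kappa$ for these $t$, and therefore for all $t$. By Lemma~\ref{lem-one}(a) again, $E_N|W-t|\ge J/\hat\kappa-3\hat\delta J\ge J/(2\hat\kappa)$. Lemma~\ref{lem-one}(b) now proves the claim. The triangle inequality yields $\hat\Delta\le\hat\delta+6\hat\kappa\hat\delta\le7\hat\kappa\hat\delta$, which contradicts rejection.
\end{proof}

\section{The cost of the tilt in the sample}\label{sec-cost}

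\subsection{Tails and scales}

From here on the law of $(X,Y,R)$ is fixed as $n$ grows. The remaining conditions describe the law at which a set is evaluated. They are not used by $\hat C$, and they do not narrow the class over which validity is required.

\begin{condition}[Tails]\label{con-tail}
For some norm $\|\cdot\|$ on $\R^{d+1}$ and some $\beta>1$, $V(u)/\|u\|^\beta\to1/\beta$ as $\|u\|\to\infty$.
\end{condition}

Under Conditions \ref{con-lc} and \ref{con-tail}, $V$ is finite and continuous, and $K$ is finite everywhere. Let $e_Y$ be the last coordinate vector and let $c=\|e_Y\|$. Define
\[
 D_n=(\beta\log n)^{1/\beta},\qquad t_n=D_n^{\beta-1},\qquad T_n=c\,t_n=c\,(\beta\log n)^{1-1/\beta}.
\]
Roughly, $D_n$ is the radius of the sample, and $T_n$ is the outcome tilt that carries the weighted law to its edge.

By \emph{Gaussian tails} we mean $\beta=2$ and $\|u\|^2=u^{\T}\Sigma^{-1}u$. In that case
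\begin{equation}\label{eq-gauss}
 T_n=(2\log n/v)^{1/2},\qquad v=\Sigma_{YY}-\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}.
\end{equation}
A Gaussian population with covariance $\Sigma$ is an example, because the log response probability grows at most linearly. \citet{B2026} keeps $\gamma_X$ bounded, which gives $v_\infty=\Sigma_{YY}$ in (\ref{eq-source}). The smaller value $v$ appears when $\gamma_X$ is allowed to follow (\ref{eq-balance}).

\subsection{The effective sample size along the scan}

For $r\ge0$ put
\[
 k(r)=\max_{0\le\zeta\le1}(\beta r\zeta-\zeta^\beta)=
 \begin{cases}(\beta-1)r^{\beta/(\beta-1)},&r\le1,\\ \beta r-1,&r\ge1,\end{cases}
 \qquad h(r)=1+2k(r)-k(2r).
\]
Since $h'(r)=2\{k'(r)-k'(2r)\}$, the function $h$ decreases strictly from $h(0)=1$ to $h(1)=0$ and vanishes afterwards. For $\beta=2$,
\begin{equation}\label{eq-h}
 h(r)=1-2r^2\quad(r\le1/2),\qquad h(r)=2(1-r)^2\quad(1/2\le r\le1).
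\end{equation}

\begin{proposition}[Exponent of the sample effective sample size]\label{prp-ess}
Assume Conditions \ref{con-lc} and \ref{con-tail}, and fix $r_1>0$. With probability tending to one, (\ref{eq-balance}) has a solution for every $|s|\le r_1T_n$, and
\[
 \sup_{|s|\le r_1T_n}\left|\frac{\log\ESS(\hat\theta(s))}{\log n}-h\!\left(\frac{|s|}{T_n}\right)\right|\to_p0 .
\]
\end{proposition}

The proof is in Appendix~\ref{sec-essproof}. Its first step is the free-energy calculation for the random energy model of \citet{D1981}; see \citet{BBM2005} for tails of general order. The further step is to follow the fitted covariate coefficients uniformly in $s$.

For a Gaussian $Q$ the population effective sample size has exponent $1-2r^2$ at every $r$. By (\ref{eq-h}) the sample quantity is polynomially larger once $r>1/2$, and Theorem~\ref{thm-cover} allows the scan to use it.

\section{The reach of a valid confidence set}\label{sec-reach}

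\subsection{What earlier results give}

\citet{CD2018} show that importance sampling needs, and can make do with, about $\exp(D_{\mathrm{KL}})$ draws when the log weight is concentrated. For a Gaussian tilt without covariates this gives the point $T_n$ of (\ref{eq-gauss}), so that constant is theirs as a threshold for one estimator. Here it becomes a threshold for all valid tests, in a model where the sampling law is unknown.

\citet{Du1997} shows that valid sets must often be unbounded near a point of nonidentification, and \citet{BM2020} relate such results to the Bahadur--Savage phenomenon. These results do not say which values a set must retain, or how those values recede with the sample size.

\subsection{The reach}

We use the relevance parameter of \citet{B2026}, with a linear signal and normal noise.

\begin{condition}[Relevance]\label{con-rel}
$Z=\rho S+(1-\rho^2)^{1/2}\nu$, where $\nu$ is standard normal and independent of $(X,Y,R)$, and $S$ is a fixed affine function of $(X,Y)$ with a nonzero coefficient on $Y$. The relevance $\rho=\rho_n\in(0,1]$ satisfies $\rho_n=n^{-a+o(1)}$ for some $a\in[0,1/2)$.
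\end{condition}

\begin{condition}[Location shift]\label{con-shift}
For some $b\in\R^d$, the residual $\varepsilon=Y-b^{\T}X$ is independent of $X$ under $Q$.
\end{condition}

Condition~\ref{con-shift} holds when there are no covariates and when the respondents' $U$ is Gaussian. It is the linear case of the respondent model of \citet{LQL2023}. Under it every value of $\gamma_Y$ can reproduce the nonrespondents' covariate law, so only $Z$ can tell the values apart.

Let $r_a\in(0,1]$ be the unique solution in $[0,1]$ of
\begin{equation}\label{eq-ra}
 h(r_a)=2a .
\end{equation}
Fixed relevance has $a=0$ and $r_0=1$.

\begin{theorem}[The reach of valid inference]\label{thm-main}
Assume Conditions \ref{con-lc}, \ref{con-tail} and \ref{con-rel}.

(i) For every $r\in(0,r_a)$ and $\eta>0$,
\[
 \pr\big\{\hat C\cap[-rT_n,rT_n]\subset(\gamma_Y-\eta,\gamma_Y+\eta)\big\}\to1 .
\]

(ii) For every sequence of valid sets $C_n$ and every $r>1$,
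\begin{equation}\label{eq-converse}
 \liminf_{n\to\infty}\ \inf_{|s|\ge rT_n}\pr(s\in C_n)\ge1-\alpha .
\end{equation}

(iii) If Condition~\ref{con-shift} also holds, then (\ref{eq-converse}) holds for every $r>r_a$.
\end{theorem}

To summarize the theorem, call a sequence $L_n\to\infty$ the \emph{reach} if two things hold. Some valid sequence of sets, for some constant $s_1$ and every $r<1$, excludes all of $\{s_1\le|s|\le rL_n\}$ with probability tending to one. And every valid sequence satisfies (\ref{eq-converse}), with $L_n$ in place of $T_n$, for every $r>1$. This determines $L_n$ up to a factor $1+o(1)$.

\begin{corollary}[Value of the reach]\label{cor-value}
Under Conditions \ref{con-lc}, \ref{con-tail} and \ref{con-rel} with $a=0$, the reach is $T_n$. If Condition~\ref{con-shift} is added, the reach is $r_aT_n$ for every $a\in[0,1/2)$. For Gaussian tails,
\begin{equation}\label{eq-phase}
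 r_aT_n=\Big(\frac{2\log n}{v}\Big)^{1/2}\times
 \begin{cases}1-\sqrt a,&0\le a\le1/4,\\ (1/2-a)^{1/2},&1/4\le a<1/2.\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
Combine part (i) with part (ii) or part (iii), and solve (\ref{eq-ra}) using (\ref{eq-h}).
\end{proof}

At fixed relevance, (\ref{eq-phase}) exceeds (\ref{eq-source}) by the factor $(2v_\infty/v)^{1/2}\ge\sqrt2$. Without covariates the two cross at $a=3/2-\sqrt2\approx0.086$. For smaller $a$, valid inference goes further than (\ref{eq-source}). For larger $a$, the outer part of the range (\ref{eq-source}) has a growing effective sample size, and yet no valid test has asymptotic power above its level there.

For $\beta=2$, the curve $a\mapsto r_a^2$ is the sparse-mixture detection boundary of \citet{I1997} and \citet{DJ2004} at sparsity exponent $1-a$. The change of form has the same cause as there. The most informative observations lie at twice the tilted mean until that point passes the edge of the sample, and at the edge thereafter.

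\subsection{Inside the reach}

\begin{proof}[Proof of Theorem~\ref{thm-main}(i)]
All bounds below are uniform in $|s|\le rT_n$. By the exponential tails, the sample ranges of $X$, $Z$ and $\nu$ are $O_p(\log n)$. Also $\hat\Sigma_0$ has a nonsingular limit, so $\hat\kappa=O_p(\log^2n)$. Proposition~\ref{prp-ess} then bounds the critical value:
\begin{equation}\label{eq-crit}
 7\hat\kappa\hat\delta(s)\le n^{-h(r)/2+o_p(1)} .
\end{equation}

\emph{The signal.} Let $\hat K(\theta)=\log E_{\hat Q}e^{\theta^{\T}U}$, and let $\hat m(s)$ be the mean of $Y$ under $\hat Q_{\hat\theta(s)}$. By (\ref{eq-balance}), $\nabla\hat K(\hat\theta(s))=(E_{\hat N}X,\hat m(s))$. The gradient of a convex function is monotone, so
\[
 0\le\{\hat\theta(s)-\hat\theta(s')\}^{\T}\{\nabla\hat K(\hat\theta(s))-\nabla\hat K(\hat\theta(s'))\}=(s'-s)\{\hat m(s)-\hat m(s')\}.
\]
Thus $\hat m$ is nonincreasing.

Since $q>0$ everywhere, $\theta_X\mapsto K(\theta_X,-s)-\theta_X^{\T}E_NX$ is strictly convex and coercive. Its minimizer defines $\theta(s)$, and we put $m(s)=E_{Q_{\theta(s)}}Y$. The same calculation shows that $m$ is strictly decreasing, and $\theta(\gamma_Y)=\theta^*$ gives $m(\gamma_Y)=E_NY$. By the law of large numbers and convexity, $\hat K$ and its gradient converge locally uniformly. Hence $\hat\theta(s)\to_p\theta(s)$ and $\hat m(s)\to_pm(s)$ at the two points $s=\gamma_Y\pm\eta$.

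By monotonicity there is therefore $c_1>0$ such that, with probability tending to one, $|\hat m(s)-E_{\hat N}Y|\ge c_1$ whenever $|s-\gamma_Y|\ge\eta$. The means of $X$ agree by (\ref{eq-balance}). So the means of $S$ under $\hat Q_{\hat\theta(s)}$ and $\hat N$ differ by at least some $c_2>0$ for all these $s$.

\emph{The noise.} If $\rho=1$ there is none. If $\rho<1$, then $\nu$ is an affine function of $(U,Z)$ and is standard normal under every $Q_\theta$. Apply Lemma~\ref{lem-band} with $1/n$ in place of $\alpha$, which keeps $\ell=O(\log n)$, and then Lemma~\ref{lem-one}(a). The mean of $\nu$ under $\hat Q_{\hat\theta(s)}$ is at most $n^{-h(r)/2+o_p(1)}$ in absolute value. Its mean under $\hat N$ is $O_p(n^{-1/2})$.

\emph{Comparison.} Since $r<r_a$, we have $h(r)/2>a$. For $|s-\gamma_Y|\ge\eta$ the two means of $Z$ therefore differ by at least $c_2\rho_n/2$, with probability tending to one. That difference is the integral of the difference of the survival functions, so it is at most $\hat\Delta(s)$ times the sample range of $Z$. Hence $\hat\Delta(s)\ge n^{-a+o_p(1)}$, which exceeds (\ref{eq-crit}).
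\end{proof}

\subsection{Beyond the reach: an unseen tail}

Past $T_n$, the tilt is steeper in $y$ than $V$ is anywhere in the sampled region. The respondents' density can then be continued, log-concavely and with negligible mass, so that the nonrespondents come almost entirely from outside that region. Their observed law can be reproduced there.

\begin{proposition}[An unseen tail]\label{prp-tail}
Assume Conditions \ref{con-lc} and \ref{con-tail}, and fix $r>1$. There is a sequence $\epsilon_n=o(1/n)$ such that, for all large $n$, every $|s|\ge rT_n$ and every law of $Z$ given $U$, some $P'\in\mathcal P$ has outcome coefficient $s$ and $\TV(P^O,P'^O)\le2\epsilon_n$.
\end{proposition}

The proof is in Appendix~\ref{sec-tailproof}. Together with (\ref{eq-transfer}) it proves Theorem~\ref{thm-main}(ii). It also shows that, over $\mathcal P$, unbounded sets cannot be avoided even with a perfect shadow variable.

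\begin{corollary}[Unboundedness at every relevance]\label{cor-unbounded}
Under Conditions \ref{con-lc} and \ref{con-tail}, for every $n$ and every law of $Z$ given $U$, a valid set is unbounded with probability at least $1-\alpha$.
\end{corollary}

\begin{proof}
Keep $n$ fixed and apply Proposition~\ref{prp-tail} with index $j\to\infty$. By (\ref{eq-transfer}), $\pr(2T_j\in C)\ge1-\alpha-2n\epsilon_j$. By Fatou's lemma, $2T_j\in C$ for infinitely many $j$ with probability at least $1-\alpha$.
\end{proof}

\subsection{Beyond the reach: a disguised shadow variable}

When $\rho$ is small there is no need to alter the law of $U$. We alter the law of $Z$ on a set of outcomes that is rare among respondents but has much more weight after tilting.

\begin{proof}[Proof of Theorem~\ref{thm-main}(iii)]
By part (ii) we may take $a>0$, and it suffices to treat $r\in(r_a,1]$. Let $t=-s\ge rT_n$; the other sign follows by reflecting $Y$. All bounds are uniform in $t$.

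\emph{Step 1: matching the covariates.} Put $\theta=(\theta_X^*+(\theta_Y^*-t)b,\ t)$, so that
\[
 \theta^{\T}U=(\theta_X^*+\theta_Y^*b)^{\T}X+t\varepsilon .
\]
By Condition~\ref{con-shift}, under $Q_\theta$ the vector $X$ has law $N_X$ and is independent of $\varepsilon$, whose law is tilted by $e^{t\varepsilon}$.

\emph{Step 2: a rare set.} Let $\zeta\in(0,1]$ attain the maximum that defines $k(2r)$. Put $A=\{u:\varepsilon>\zeta D_n/c\}$ and $\pi_A=Q_\theta(A)$. Condition~\ref{con-tail} at $x=0$ shows that the negative log-density of $\varepsilon$ is asymptotic to $(c|\varepsilon|)^\beta/\beta$. Hence $Q(A)=n^{-\zeta^\beta+o(1)}$. The bound (\ref{eq-laplace}) of Appendix~\ref{sec-essproof}, applied to $\varepsilon$ with the norm $c|\cdot|$, gives $E_Qe^{rT_n\varepsilon}\le n^{k(r)+o(1)}$. Now $\pi_A$ is nondecreasing in $t$, and $e^{rT_n\varepsilon}\ge n^{\beta r\zeta}$ on $A$. Therefore
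\[
 \pi_A^2\ge n^{2\beta r\zeta-2\zeta^\beta-2k(r)+o(1)}=n^{1-\zeta^\beta-h(r)+o(1)} .
\]
Put $B=\log^2n$ and $\delta=\rho B^2/\pi_A$. Since $h(r)<2a$ and $\zeta\le1$,
\begin{equation}\label{eq-small}
 \delta^2\le n^{h(r)-2a+o(1)}\to0,\qquad nQ(A)\delta^2\le n^{h(r)-2a+o(1)}\to0 .
\end{equation}

\emph{Step 3: truncation.} Let $f_0$ be the normal density with mean $0$ and variance $1-\rho^2$, conditioned on $|z|\le B$. If $|S(u)|\le B$, let $f(z\mid u)$ be the true conditional density of $Z$, conditioned on $|z|\le B$. Otherwise let $f(z\mid u)=f_0(z)$. For $|z|\le B$ and $|S|\le B$, the log ratio of the two normal densities is $(\rho Sz-\rho^2S^2/2)/(1-\rho^2)=O(\rho B^2)$. So for a constant $c_3$ and all large $n$,
\begin{equation}\label{eq-ratio}
 |f(z\mid u)-f_0(z)|\le c_3\rho B^2f_0(z)\quad\text{for all }u,z .
\end{equation}
Let $\tilde P$ be $P$ with the law of $Z$ given $U$ replaced by $f$. Because $S$ has exponentially bounded tails, $\TV(P,\tilde P)\le\pr(|S|>B)+\pr(|Z|>B)=o(1/n)$.

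\emph{Step 4: matching the shadow variable.} Define
\[
 g(z\mid x)=E_N\{f(z\mid U)\mid X=x\}-E_{Q_\theta}\{f(z\mid U)\mid X=x\},
\]
\[
 f'(z\mid u)=f(z\mid u)+\pi_A^{-1}1_A(u)\,g(z\mid x).
\]
We have $\int g\,dz=0$, and (\ref{eq-ratio}) gives $|f'-f|\le2c_3\delta\,1_Af_0$. By (\ref{eq-small}), $f'$ is a conditional density for large $n$.

Let $P'$ have the response rate of $P$, the respondent density $q(u)f'(z\mid u)$, and the tilt $\theta$. Then $P'\in\mathcal P$, and its outcome coefficient is $s$. Among its nonrespondents $X$ has law $N_X$. Since $Q_\theta(A\mid X)=\pi_A$, their $Z$ has conditional density
\[
 E_{Q_\theta}\{f(z\mid U)\mid X=x\}+g(z\mid x)=E_N\{f(z\mid U)\mid X=x\}.
\]
So $P'^O$ and $\tilde P^O$ agree exactly on $\{R=0\}$. On $\{R=1\}$ they differ only on $A$. As $f\ge f_0/2$ for large $n$,
\[
 \chi^2(P'^O\,\|\,\tilde P^O)\le8c_3^2\,Q(A)\,\delta^2=o(1/n).
\]
The total variation distance between their $n$-fold products is at most $\{(1+\chi^2)^n-1\}^{1/2}$, which tends to zero. Step 3 and (\ref{eq-transfer}) complete the proof.
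\end{proof}

\subsection{The Gaussian population: covariates instead of a shadow}

Condition~\ref{con-shift} cannot simply be deleted from part (iii). If $U$ is Gaussian in the whole population, as in the simulations of \citet{B2026}, selection distorts the covariate law in a way that large tilts cannot imitate. That distributional form can identify a nonignorable model is known \citep{MDG2016}. The set $\hat C$ benefits from it without assuming normality.

\begin{proposition}[Full reach without relevance]\label{prp-gaussian}
Let $U$ be nondegenerate Gaussian in the population, with covariance $\Sigma$. Suppose that (\ref{eq-model}) holds with $\gamma_Y\neq0$ and $\operatorname{cov}(X,\gamma_X^{\T}X+\gamma_YY)\ne0$. Then, for any sequence of laws of $Z$ given $U$, the reach is $(2\log n/v)^{1/2}$, and $\hat C$ attains it.
\end{proposition}

The proof is in Appendix~\ref{sec-gaussproof}.

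\section{Discussion}\label{sec-discussion}

Under the conditions of Theorem~\ref{thm-main}, two separate limits govern what can be excluded. The first is the edge of the respondents' sample, which stops every valid procedure at $T_n$ whatever the shadow variable. The second is the relevance. Under Condition~\ref{con-shift}, equation (\ref{eq-ra}) and Proposition~\ref{prp-ess} give it a simple form: up to factors $n^{o(1)}$, false values can be excluded as long as $\rho^2\,\ESS$ is large, and no further. It is the sample effective sample size that enters this rule, and nothing is lost to first order by using inverse weights.

The results have limits. Log-concavity excludes discrete covariates and binary outcomes. The constants in (\ref{eq-set}) are so conservative that nothing is rejected unless the effective sample size exceeds $\ell^4$, so a version for moderate samples would need a different calibration. The impossibility statements are relative to $\mathcal P$. They do not bind an analyst who assumes a parametric law for the outcome, or a linear regression of $Z$ on $(X,Y)$ throughout the tails.

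One case remains open. If $a>0$ and neither Condition~\ref{con-shift} nor Proposition~\ref{prp-gaussian} applies, we have shown only that $r_aT_n$ is attainable and that $T_n$ cannot be exceeded. We expect the answer to depend on how closely large tilts can reproduce the nonrespondents' covariate law.

\begin{thebibliography}{99}

\bibitem[Bahadur and Savage(1956)]{BS1956}
Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

\bibitem[Ben Arous et al.(2005)]{BBM2005}
Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. \emph{Probability Theory and Related Fields} 132, 579--612.

\bibitem[Bertanha and Moreira(2020)]{BM2020}
Bertanha, M. and Moreira, M. J. (2020). Impossible inference in econometrics: theory and applications. \emph{Journal of Econometrics} 218, 247--270.

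\bibitem[B\"ucker(2026)]{B2026}
B\"ucker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

\bibitem[Chatterjee and Diaconis(2018)]{CD2018}
Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability} 28, 1099--1135.

\bibitem[Cortes et al.(2019)]{CGM2019}
Cortes, C., Greenberg, S. and Mohri, M. (2019). Relative deviation learning bounds and generalization with unbounded loss functions. \emph{Annals of Mathematics and Artificial Intelligence} 85, 45--70. arXiv:1310.5796.

\bibitem[Derrida(1981)]{D1981}
Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B} 24, 2613--2626.

\bibitem[d'Haultfoeuille(2010)]{dH2010}
d'Haultfoeuille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154, 1--15.

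\bibitem[Donoho and Jin(2004)]{DJ2004}
Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32, 962--994.

\bibitem[Dufour(1997)]{Du1997}
Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65, 1365--1387.

\bibitem[D\"umbgen et al.(2017)]{DKW2017}
D\"umbgen, L., Kolesnyk, P. and Wilke, R. A. (2017). Bi-log-concave distribution functions. \emph{Journal of Statistical Planning and Inference} 184, 1--17.

\bibitem[Ingster(1997)]{I1997}
Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6, 47--69.

\bibitem[Li et al.(2023)]{LQL2023}
Li, P., Qin, J. and Liu, Y. (2023). Instability of inverse probability weighting methods and a remedy for nonignorable missing data. \emph{Biometrics} 79, 3215--3226.

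\bibitem[Miao et al.(2016)]{MDG2016}
Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association} 111, 1673--1683.

\bibitem[Miao and Tchetgen Tchetgen(2016)]{MT2016}
Miao, W. and Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. \emph{Biometrika} 103, 475--482.

\bibitem[Pollard(1991)]{Po1991}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem[Pr\'ekopa(1973)]{P1973}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)} 34, 335--343.

\bibitem[Schuhmacher et al.(2011)]{SHD2011}
Schuhmacher, D., H\"usler, A. and D\"umbgen, L. (2011). Multivariate log-concave distributions as a nearly parametric model. \emph{Statistics and Risk Modeling} 28, 277--295.

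\bibitem[Wang et al.(2014)]{WSK2014}
Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statistica Sinica} 24, 1097--1116.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec-proofs}

\subsection{The auxiliary lemmas}\label{sec-aux}

We use the relative deviation inequalities of Vapnik and Chervonenkis, in the form proved by \citet[Section 3]{CGM2019}. Let $\hat Q$ be the empirical law of $m$ independent draws from $Q$, let a class of sets have shatter coefficients $\mathbb S(\cdot)$, and let $m\epsilon^2\ge4\log\{4\mathbb S(2m)/\alpha'\}$. Then each of
\[
 Q(A)-\hat Q(A)\le\epsilon\,Q(A)^{1/2},\qquad \hat Q(A)-Q(A)\le\epsilon\,\hat Q(A)^{1/2}
\]
holds for all $A$ in the class with probability at least $1-\alpha'$.

\begin{proof}[Proof of Lemma~\ref{lem-band}]
Half-spaces of $\R^{d+2}$ have Vapnik--Chervonenkis dimension $d+3$. By Sauer's lemma, intersections of two of them have $\mathbb S(2m)\le(2m+1)^{2(d+3)}$. Apply both inequalities to both samples, with $\alpha'=\alpha/4$ and $\epsilon^2=\ell/m$. For the nonrespondents this gives $|\hat N(H)-N(H)|\le(\ell/n_0)^{1/2}$, which proves the first claim. For the respondents, with $m=n_1$, it gives $|Q(A)^{1/2}-\hat Q(A)^{1/2}|\le\epsilon$, and so
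\begin{equation}\label{eq-vc}
 |Q(A)-\hat Q(A)|\le2\epsilon\,\hat Q(A)^{1/2}+\epsilon^2 .
\end{equation}
The rest is deterministic. We use $\ell\ge36$ and $2+\log n\le\ell/3$.

Fix $\theta$ with $\mathsf E=\ESS(\theta)\ge\ell^4$, and put $\delta=\ell^2\mathsf E^{-1/2}\le1$. Let $W=\theta^{\T}U-\log E_{\hat Q}e^{\theta^{\T}U}$, so that $e^{W_i}=m\omega_i$, and let $\tau=\max_iW_i$. Then $0\le\tau\le\log m$ and $e^\tau\le m\mathsf E^{-1/2}$. For a half-space $H$ put $G_H(t)=e^tQ(\{W>t\}\cap H)$, and define $\hat G_H$ likewise from $\hat Q$. Then
\[
 \int G_H=E_Q(e^W1_H),\qquad \int_{-\infty}^{\tau}\hat G_H=\hat Q_\theta(H).
\]
Since $E_{\hat Q}e^{2W}=m/\mathsf E\ge1$, Markov's inequality gives $e^t\hat Q(W>t)^{1/2}\le\min\{e^t,(m/\mathsf E)^{1/2}\}$. By (\ref{eq-vc}),
\begin{equation}\label{eq-body}
 \int_{-\infty}^{\tau}|G_H-\hat G_H|\le2\epsilon(1+\tau)(m/\mathsf E)^{1/2}+\epsilon^2e^\tau
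 \le\big(\tfrac23\ell^{3/2}+\ell\big)\mathsf E^{-1/2}\le\delta/6 .
\end{equation}

It remains to treat $t>\tau$. The function $G(t)=e^tQ(W>t)$ is log-concave and dominates every $G_H$. By (\ref{eq-vc}), $G(\tau)\le\epsilon^2e^\tau\le\delta/\ell$. By (\ref{eq-body}) with $H$ the whole space, $\int_{-2}^{\tau}G\ge1-1/6-e^{-2}>2/3$. So some $t_1\in[-2,\tau)$ has $G(t_1)\ge2/\ell\ge2G(\tau)$. As $\tau-t_1\le\ell/3$, log-concavity gives $G(t)\le G(\tau)2^{-3(t-\tau)/\ell}$ for $t>\tau$. Hence $\int_\tau^\infty G\le\delta/(3\log2)\le\delta/2$.

We conclude that $|E_Q(e^W1_H)-\hat Q_\theta(H)|\le2\delta/3$ for all $H$. In particular $E_Qe^W$ is finite and within $2\delta/3$ of one. Since $E_Q(e^W1_H)=Q_\theta(H)E_Qe^W$, it follows that $|Q_\theta(H)-\hat Q_\theta(H)|\le4\delta/3\le2\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-one}]
(a) Let the interval be $[t_1,t_2]$. The survival function $\bar F$ is continuous and log-concave, with $\bar F(t_1)\ge1-\delta\ge3/4$ and $\bar F(t_2)\le\delta\le1/4$. Hence $\bar F(t)\le\delta\,3^{-(t-t_2)/J}$ for $t>t_2$, and this tail has integral at most $\delta J$. The left tail is handled in the same way with the distribution function. So the two distribution functions are within $3\delta J$ in $L^1(\R)$, and integration by parts gives the claim.

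(b) Put $L=e^{W-w_0}$. Then
\[
 E_\mu W-E_NW=E_N\{(L-1)_+(W-w_0)_+\}+E_N\{(1-L)_+(w_0-W)_+\}.
\]
In each product the two factors are monotone in $W$ in the same direction. By Chebyshev's association inequality, each expectation is at least the product of the two means. Finally, $E_N(L-1)_+=E_N(1-L)_+=\TV(\mu,N)$.
\end{proof}

\subsection{The exponent of the effective sample size}\label{sec-essproof}

\begin{proof}[Proof of Proposition~\ref{prp-ess}]
Write $\|\cdot\|_*$ for the dual norm and $\hat K(\theta)=\log E_{\hat Q}e^{\theta^{\T}U}$. Note that $t_nD_n=D_n^\beta=\beta\log n$, that $t_n=o(\log n)$, and that $\log n_1=\log n+O_p(1)$.

\emph{Step 1: the limit of $\hat K$.} Fix $\vartheta$ and put $r=\|\vartheta\|_*$. We show that
\begin{equation}\label{eq-rem}
 \hat K(t_n\vartheta)/\log n\to_pk(r).
\end{equation}
For each $\eta\in(0,1)$, the function $\exp\{(1-\eta)\|u\|^\beta/\beta-V(u)\}$ is integrable. So $K(t_n\vartheta)$ is at most a constant plus
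\[
 \sup_u\{t_n\vartheta^{\T}u-(1-\eta)\|u\|^\beta/\beta\}=\log n\cdot\sup_{\zeta\ge0}\{\beta r\zeta-(1-\eta)\zeta^\beta\}.
\]
Letting $\eta\to0$ gives
\begin{equation}\label{eq-laplace}
 K(t_n\vartheta)\le\{k(r)+o(1)\}\log n\qquad(r\le1).
\end{equation}
For $r\le1$, Markov's inequality turns this into the upper bound in (\ref{eq-rem}). For $r>1$, summing over respondents,
\[
 \textstyle\sum_ie^{t_n\vartheta^{\T}U_i}\le\big(\sum_ie^{t_n\vartheta^{\T}U_i/r}\big)^r\le n^{r\{1+k(1)\}+o_p(1)}=n^{1+k(r)+o_p(1)},
\]
which is again the upper bound.

For the lower bound take $\zeta\in[0,1)$, and choose $u_0$ with $\|u_0\|=\zeta$ and $\vartheta^{\T}u_0=r\zeta$. The unit ball around $D_nu_0$ has $Q$-probability $n^{-\zeta^\beta+o(1)}$. Its expected count diverges, so with probability tending to one its $\hat Q$-probability is at least half as large. On that ball $t_n\vartheta^{\T}u=\{\beta r\zeta+o(1)\}\log n$. Hence $\hat K(t_n\vartheta)/\log n\ge\beta r\zeta-\zeta^\beta+o_p(1)$, and the supremum over $\zeta$ gives (\ref{eq-rem}).

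Random convex functions that converge pointwise in probability converge in probability uniformly on compact sets \citep{Po1991}. So (\ref{eq-rem}) is uniform for bounded $\vartheta$.

\emph{Step 2: the fitted coefficients.} The convex function
\[
 F_n(\vartheta)=\{\hat K(t_n\vartheta)-t_n\vartheta_X^{\T}E_{\hat N}X\}/\log n
\]
has the same locally uniform limit $k(\|\vartheta\|_*)$. The solutions of (\ref{eq-balance}), divided by $t_n$, are the minimizers of $F_n$ on the slice $\vartheta_Y=-s/t_n$. By the Hahn--Banach theorem, the least dual norm on this slice is $|\vartheta_Y|/\|e_Y\|=|s|/T_n\le r_1$.

The function $k$ is continuous and strictly increasing. So with probability tending to one, $F_n$ is larger everywhere on $\{\|\vartheta\|_*=r_1+1\}$ than anywhere on $\{\|\vartheta\|_*\le r_1\}$. By convexity, every slice then has a minimizer, and all its minimizers have dual norm below $r_1+1$. Comparison with the point of least norm gives $k(\|\hat\theta(s)\|_*/t_n)\le k(|s|/T_n)+o_p(1)$. Hence $\|\hat\theta(s)\|_*/t_n=|s|/T_n+o_p(1)$, uniformly in $s$. The result follows from the identity $\log\ESS(\theta)=\log n_1+2\hat K(\theta)-\hat K(2\theta)$ and the uniform version of (\ref{eq-rem}).
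\end{proof}

\subsection{The unseen tail}\label{sec-tailproof}

\begin{proof}[Proof of Proposition~\ref{prp-tail}]
Let $t=-s\ge rT_n$; the other sign follows by reflecting $Y$. Choose $r'\in(1,r)$, and then $\zeta>1$ and $\eta>0$ with $\{(\zeta+\eta)^\beta-\zeta^\beta\}/(\beta\eta)<r'$. This is possible because the left side tends to one as $\zeta\to1$ and $\eta\to0$. Put $\mathcal B=\{u:\|u\|\le\zeta D_n\}$ and $\lambda=r'T_n<t$.

\emph{Step 1: the slope of $V$ on $\mathcal B$.} If $g$ is a subgradient of $V$ at $u\in\mathcal B$, then by Condition~\ref{con-tail},
\[
 g_Y\,\eta D_n/c\le V(u+\eta D_ne_Y/c)-V(u)\le D_n^\beta\big[\{(\zeta+\eta)^\beta-\zeta^\beta\}/\beta+o(1)\big],
\]
uniformly in $u$. So $g_Y\le\lambda$ for large $n$.

\emph{Step 2: the heaviest log-concave continuation.} Let $V_1(u)$ be the supremum of $V(u')+g^{\T}(u-u')$ over $u'\in\mathcal B$ and subgradients $g$ at $u'$. It is finite and convex, it is at most $V$, and it equals $V$ on $\mathcal B$. By Step 1,
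\begin{equation}\label{eq-slope}
 V_1(x,y)\le V_1(x,0)+\lambda y\qquad(y\ge0).
\end{equation}
Let $V_{\min}=\{\zeta^\beta+o(1)\}\log n$ be the minimum of $V$ on the boundary of $\mathcal B$. For $u'$ on that boundary and $n$ large, $g^{\T}u'\ge V(u')-V(0)\ge1$. Hence $V_1(\sigma u')\ge V_{\min}+\sigma-1$ for $\sigma\ge1$. Integrating along rays,
\[
 \epsilon_n:=\int_{\mathcal B^c}e^{-V_1}\le(d+1)\operatorname{vol}(\mathcal B)\,e^{-V_{\min}}\int_1^\infty\sigma^de^{1-\sigma}d\sigma=n^{-\zeta^\beta+o(1)}=o(1/n).
\]
Also $Q(\mathcal B^c)\le\epsilon_n$, because $V_1\le V$.

\emph{Step 3: the new respondent law.} Let $f_N$ be the density of $N_X$, with $f_N=1$ if $d=0$. It is positive, continuous and log-concave. Fix $\lambda'\in(\lambda,t)$. Choose $\Gamma$ so large that $\Gamma f_N(x)e^{-\lambda'y}\ge q(x,y)$ on the compact set $\mathcal B$. For $M$ so large that $\mathcal B\subset\{y\le M\}$, put
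\[
 q_M(x,y)=\min\big\{e^{-V_1(x,y)},\ \Gamma f_N(x)e^{-\lambda'y}\big\}\,1(y\le M).
\]
This function is log-concave, equals $q$ on $\mathcal B$, and has integral at most $\epsilon_n$ outside $\mathcal B$.

Let $Q'$ give $U$ the density proportional to $q_M$. On $\mathcal B$, let it give $Z$ its original conditional law. Outside $\mathcal B$, let it give $Z$ the law that $Z$ has under $N$ given $X=x$. Both $Q$ and $Q'$ dominate $(1+\epsilon_n)^{-1}$ times the restriction of $Q$ to $\{U\in\mathcal B\}$, a measure of mass at least $1-2\epsilon_n$. So $\TV(Q,Q')\le2\epsilon_n$, whatever $M$.

\emph{Step 4: its tilt.} Tilt $Q'$ by $\theta=(0,t)$ and substitute $y=M-w$. The density of $(x,w)$, on $w\ge0$, is proportional to
\[
 \min\big\{\Gamma^{-1}e^{\lambda'(M-w)-V_1(x,M-w)},\ f_N(x)\big\}\,e^{-(t-\lambda')w}.
\]
By (\ref{eq-slope}), the first entry of the minimum tends to infinity as $M\to\infty$, for each $(x,w)$. By dominated convergence, the display converges in $L^1$ to $f_N(x)e^{-(t-\lambda')w}$. Thus $Q'_\theta(\mathcal B)\to0$, and the $X$-marginal of $Q'_\theta$ tends to $N_X$ in total variation. By the choice of the law of $Z$ outside $\mathcal B$, the $(X,Z)$-marginal of $Q'_\theta$ tends to that of $N$. Take $M$ so large that this last distance is at most $2\epsilon_n$. The response rate of $P$, the law $Q'$ and the tilt $\theta$ then define the required $P'$.
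\end{proof}

\subsection{The Gaussian population}\label{sec-gaussproof}

\begin{proof}[Proof of Proposition~\ref{prp-gaussian}]
Conditions \ref{con-lc} and \ref{con-tail} hold, with $T_n$ as in (\ref{eq-gauss}). Proposition~\ref{prp-tail} and (\ref{eq-transfer}) give (\ref{eq-converse}) for $r>1$.

For attainment, we claim that there are $s_1$ and $c_0>0$ such that, whenever $|\theta_Y|\ge s_1$, the $X$-marginals of $Q_\theta$ and $N$ differ by at least $c_0$ on some half-space. Grant this and fix $r<1$. By Proposition~\ref{prp-ess}, and Lemma~\ref{lem-band} with $1/n$ in place of $\alpha$, we have $\hat\Delta(s)\ge c_0-o_p(1)$ uniformly in $s_1\le|s|\le rT_n$. The bound (\ref{eq-crit}) on the critical value does not involve $Z$ and tends to zero. So all these $s$ are excluded with probability tending to one.

To prove the claim, write $\pi(u)$ for the response probability and $\gamma=(\gamma_X,\gamma_Y)$. Put $m=EU+\Sigma\theta$. Under $Q_\theta$, the vector $U-m$ has density proportional to the centered normal density with covariance $\Sigma$, multiplied by $\pi(m+u)/\pi(m)$. This ratio lies between $e^{-|\gamma^{\T}u|}$ and $e^{|\gamma^{\T}u|}$, so $U-m$ is tight uniformly in $\theta$.

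If the claim failed, there would be a sequence with $|\theta_Y|\to\infty$ along which the $X$-marginal converges to $N_X$ on half-spaces, and hence weakly. Then $m_X$ is bounded while $|m|\to\infty$. As $\gamma_Y\ne0$, it follows that $|\gamma^{\T}m|\to\infty$. Along a subsequence, $m_X$ converges and the ratio tends pointwise either to $1$ or to $e^{\gamma^{\T}u}$. In both cases, by dominated convergence, $U-m$ has a normal limit with covariance $\Sigma$.

So $N_X$ would be normal with covariance $\Sigma_{XX}$, and its density relative to the population law of $X$ would be the exponential of an affine function. That density is $\pr(R=0\mid X)/\pr(R=0)$, which is bounded, so it would be constant. But given $X$, the variable $\gamma^{\T}U$ is normal with constant variance, and its mean is not constant in $X$ by the covariance assumption. Hence $\pr(R=0\mid X)$ is not constant, a contradiction.
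\end{proof}

\end{document}
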